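\documentclass[journal,10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\defeq}{\overset{\mathrm{def}}{=}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Coordination Networks with Fixed Rationality: A Rewiring Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who play a network stag hunt game by Log-Linear Learning coordinate with a stationary probability that depends on the graph. The main theorem of Wang, Akyol and Vasconcelos asserts that, for large networks and every rationality $\beta>0$, a regular or near-regular graph maximizes this probability for a given number of edges. We show that the assertion is false if one size threshold must serve all $\beta$. We then fix $\beta>0$ and a task difficulty $\theta\neq1/2$, and replace their Gaussian approximation by an exact comparison of graphs that differ in one edge. A half-page argument shows that every optimal graph is near-regular once the average degree exceeds a constant. The same comparison shows that, for any average degree, an optimal graph is a bounded number of edge moves away from a near-regular one. A separate estimate shows that all large optimal graphs with integer average degree are exactly regular. The constants depend on $\beta$ and $\theta$. Exact optimality is not settled here for small non-integer average degree or for $\theta=1/2$.
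\end{abstract}

\section{Introduction}

A team of error-prone agents completes a joint task more reliably when each member can observe others. Links are costly, so a designer must decide where a limited number of them should go. Intuition suggests that a link does the most good at an agent who has few.

Wang, Akyol and Vasconcelos \cite{WAV} formalize this question for stag hunt games with task difficulty $\theta$, played by Log-Linear Learning (LLL) with rationality $\beta$. Their main result \cite[Theorem~8]{WAV} says that, for a sufficiently large number $N$ of agents and for all $\beta>0$, a regular or near-regular graph is optimal among graphs with a given number of edges, under two mild conditions on the degrees. The argument combines a martingale central limit theorem, the Efron--Stein inequality and majorization. One step is an approximation that is not valid in general (Remark~\ref{rem:gauss}).

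In this paper, we follow the intuition directly: we move one edge and compute the effect. The statement in \cite{WAV} cannot be proved at its full literal strength, because it has counterexamples with $\beta$ of order $1/N$. We therefore fix $\beta$ before letting $N$ grow. We prove this version of the theorem except in two cases, listed below, where we obtain only approximate optimality.

\subsection{Related Literature}

\subsubsection{Network Design for Log-Linear Learning}
LLL and its Gibbs stationary law go back to Blume \cite{Blume}. The design problem, its Ising form and its reduction to minimizing a partition function come from \cite{WAV}. A later paper treats agents of two rationality levels through graphons \cite{WPV}. We know of no other proof of \cite[Theorem~8]{WAV}.

\subsubsection{Ferromagnets on Sparse Graphs}
The tree recursion in Section~\ref{sec:rewire}, and the use of concavity in the field to control correlations, are standard tools; see Dembo and Montanari \cite{DM}. Our exchange of two edges is a local form of the comparison between a graph and its $2$-lifts \cite{Ruozzi,Csikvari}. Lemma~\ref{lem:bethe} is the Bethe lower bound, conjectured in \cite{SWW}, proved by Ruozzi \cite{Ruozzi} and reproved in \cite{WJ}. We include a short proof.

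\subsubsection{Regular Graphs}
The work closest to Section~\ref{sec:integer} concerns regular graphs only. The nonnegative subgraph expansion used there is due to Bencs, Borb\'enyi and Csikv\'ari \cite{BBC} and is a form of the loop series in \cite{SWW}. Borinsky, Ren and Wiesmann \cite{BRW} obtain the mean partition function from a nondegenerate maximum on a circle. We rederive both facts and combine them with the familiar device of conditioning on short cycles \cite[Ch.~9]{JLR}. Our counterexample rests on the parity obstruction studied by Cambie, de Joannis de Verclos and Kang \cite{CJK}, and borrows their choice of a vertex lying in few triangles.

\subsection{Our Contributions}

Let $K$ be the average degree. In the first three items, $\beta>0$ and $\theta\neq1/2$ are fixed, and $K_0$, $C$ and $N_0$ depend only on them. The degree conditions of \cite{WAV} are not needed.
\begin{itemize}
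\item If $K\geq K_0$, every optimal graph is near-regular (Theorem~\ref{thm:large}). The only outside tool is Griffiths' first inequality.
\item For every $K$, an optimal graph can be made near-regular by moving at most $C$ edges (Theorem~\ref{thm:bounded}).
\item If $K$ is an integer and $N\geq N_0$, every optimal graph is $K$-regular (Theorem~\ref{thm:integer}).
\item For each $\theta$ close enough to $1/2$, there are arbitrarily large instances, with $\beta$ of order $1/N$, in which no near-regular graph is optimal (Theorem~\ref{thm:counter}).
\end{itemize}
We fall short of exact optimality at fixed $\beta$ in two cases. For non-integer $K<K_0$, we show that a near-regular graph is optimal within a constant factor. For $\theta=1/2$ and bounded $K$, the factor is $e^{o(N)}$ (Corollary~\ref{cor:approx}).

\subsection{Notation}

Graphs are simple unless stated otherwise. They have vertex set $[N]=\{1,\dots,N\}$, $m$ edges and average degree $K=2m/N$. Vertex $i$ has neighborhood $\Nb_i$ and degree $d_i$. A graph is \emph{near-regular} if every $d_i\in\{\lfloor K\rfloor,\lceil K\rceil\}$, which for integer $K$ means regular. We write $G-uz$, $G+uz$ and $G-u$ for deleting an edge, adding an edge and deleting a vertex.

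\subsection{Organization}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:rewire} contains the rewiring argument, Section~\ref{sec:integer} treats integer average degree, and Section~\ref{sec:counter} gives the counterexample. Section~\ref{sec:end} lists open questions. The appendices state the results we quote and prove two lemmas.

\section{Problem Setup}\label{sec:setup}

\subsection{The design problem}

Agent $i$ plays $a_i\in\{0,1\}$ and earns $a_i\sum_{j\in\Nb_i}(a_j-\theta)$. Changing $a_i$ changes this payoff and
\[
\Phi(a)\defeq\sum_{ij\in G}\big(a_ia_j+(1-a_i-a_j)\theta\big)
\]
by the same amount, so LLL has the stationary law $\mu_G(a)\propto e^{\beta\Phi(a)}$ \cite{Blume}. Let $a^\star$ be the all-ones profile if $\theta\leq1/2$ and the all-zeros profile otherwise. A graph is \emph{optimal} if it maximizes $\mu_G(a^\star)$ among all graphs with the same $N$ and $m$.

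Set $\eta_i=1$ if $a_i\neq a_i^\star$, and $\eta_i=0$ otherwise. Dividing the weight of each profile by that of $a^\star$ gives
\begin{equation}\label{eq:Z}
\frac1{\mu_G(a^\star)}=Z(G)\defeq\sum_{\eta}\prod_{ij\in G}H_{\eta_i\eta_j},
\quad H\defeq\begin{pmatrix}1&x\\x&y\end{pmatrix},
\end{equation}
where $x=e^{-\beta\max(\theta,1-\theta)}$ and $y=e^{-\beta|1-2\theta|}=e^\beta x^2$. Optimal graphs are thus the minimizers of $Z$. For $\theta\neq1/2$ we have $0<x^2<y<1$.

\subsection{Ising form}

The spins $s_i=1-2\eta_i$ have law proportional to
\begin{equation}\label{eq:ising}
\exp\Big(J\sum_{ij\in G}s_is_j+B\sum_id_is_i\Big),
\end{equation}
with $J=\beta/4$ and $B=|1-2\theta|J$. The FKG, Griffiths and GHS inequalities (Lemma~\ref{lem:classical}) therefore apply. Write $p_i=\E\eta_i$ and $p_{ij}=\E\eta_i\eta_j$. In every graph,
\begin{equation}\label{eq:p}
\frac{x^{d_i}}{1+x^{d_i}}\leq p_i\leq\min\Big\{\frac12,\,e^{-2Bd_i}\Big\}.
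\end{equation}
The lower bound holds because the odds of $\eta_i=1$, given all other agents, are at least $x^{d_i}$. For the upper bound, switch off the field at $i$. The odds are then at most $1$ by Griffiths' inequality, and restoring a field $h$ multiplies them by $e^{-2h}$. This argument works for arbitrary nonnegative fields.

\section{Rewiring Optimal Networks}\label{sec:rewire}

\subsection{Moving one edge}

Let $\kappa\defeq1-2x+y>0$. Then $H_{rt}=1-(1-x)(r+t)+\kappa rt$, so adding an edge $ij$ to a graph $F$ gives
\begin{equation}\label{eq:add}
\frac{Z(F+ij)}{Z(F)}=\E H_{\eta_i\eta_j}=1-(1-x)(p_i+p_j)+\kappa p_{ij},
\end{equation}
with expectations taken in $F$.

\begin{lemma}\label{lem:move}
Let $uz$ be an edge of an optimal graph $G$, and let $v\neq z$ be nonadjacent to $z$. Then, in $G-uz$,
\begin{equation}\label{eq:move}
(1-x)(p_v-p_u)\leq\kappa\,(p_{vz}-p_{uz}).
\end{equation}
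\end{lemma}

\begin{IEEEproof}
Apply \eqref{eq:add} to $Z(G)\leq Z(G-uz+vz)$.
\end{IEEEproof}

\subsection{Large average degree}

\begin{theorem}\label{thm:large}
For $\beta>0$ and $\theta\neq1/2$ there is $K_0=K_0(\beta,\theta)$ such that every optimal graph with $K\geq K_0$ is near-regular.
\end{theorem}

\begin{IEEEproof}
Let $G$ be optimal and not near-regular, and let $v$ have the minimum degree $\delta$.

First, we show that $\delta$ is large when $K$ is. Vertices of degree below $K/2$ meet fewer than $NK/2=m$ edges, so some edge has both ends of degree at least $K/2$. Delete it. By \eqref{eq:p} and \eqref{eq:add}, putting it back multiplies $Z$ by at least $1-2e^{-B(K-2)}$. Adding a new edge at $v$ instead multiplies $Z$ by at most $1-(1-\max(x,y))x^\delta/2$. Optimality forces
\begin{equation}\label{eq:mindeg}
(1-\max(x,y))\,x^\delta\leq4e^{-B(K-2)}.
\end{equation}

Second, we bound $\delta$. Take $u$ with $d_u\geq\delta+2$ and $z\in\Nb_u\setminus(\Nb_v\cup\{v\})$, and work in $G-uz$. Condition on one agent having $\eta=1$ and on any set of others having $\eta=0$. The remaining spins have fields at least $B(\delta-1)-J$, which is positive for large $\delta$. As in \eqref{eq:p}, each remaining agent has $\eta=1$ with conditional probability at most
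\[
\epsilon\defeq e^{2J-2B(\delta-1)}.
\]
In particular, $p_{vz}\leq\epsilon p_v$. Let $\mathcal A$ be the event that all $k=d_u-1$ remaining neighbors of $u$ have $\eta=0$. Revealing them one at a time gives
\[
p_u(1-\epsilon)^k\leq\Prob(\eta_u=1,\mathcal A)=x^k\,\Prob(\eta_u=0,\mathcal A)\leq x^k.
\]
Since $k\geq\delta+1$ and $\delta\epsilon\to0$, this and \eqref{eq:p} yield $p_u\leq(x+o(1))p_v$ as $\delta\to\infty$. Dividing \eqref{eq:move} by $p_v$, we get $(1-x)^2\leq o(1)$. Hence $\delta$ is bounded in terms of $\beta$ and $\theta$, and by \eqref{eq:mindeg} so is $K$.
\end{IEEEproof}

\subsection{Bounded average degree}

Call $\log((1-p_i)/p_i)$ the \emph{log-odds} of agent $i$. An independent neighbor with log-odds $L$ contributes
\[
T(L)\defeq\log\frac{1+xe^{-L}}{x+ye^{-L}}
\]
to it. For $\theta\neq1/2$, the function $T$ is bounded, $T(0)>0$, and
\[
T'(L)=\frac{y-x^2}{x^2+y+x(e^L+ye^{-L})}
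\]
is positive and decreasing on $[0,\infty)$. For each integer $d\geq0$, the concave function $dT(L)-L$ therefore has a unique zero $L_d\geq0$. It is positive on $[0,L_d)$ and negative beyond $L_d$, and
\begin{equation}\label{eq:stable}
d\,T'(L_d)<1.
\end{equation}

\begin{theorem}\label{thm:bounded}
For $\beta>0$ and $\theta\neq1/2$ there is $C=C(\beta,\theta)$ such that every optimal graph can be made near-regular by moving at most $C$ edges.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:large}, assume $K<K_0$. We use three covariance bounds. Since $1-x-\kappa p_z\geq(1-y)/2$ and $\Cov(\eta_u,\eta_z)\geq0$, inequality \eqref{eq:move} implies
\begin{equation}\label{eq:movecov}
p_v-p_u\leq\frac{2\kappa}{1-y}\Cov(\eta_v,\eta_z)\quad\text{in }G-uz.
\end{equation}
Next, with $J$ fixed, $\E s_i$ vanishes at $B=0$ and is concave in $B$ by GHS. Its derivative $\sum_jd_j\Cov(s_i,s_j)$ is thus at most $1/B$. Isolated vertices are independent of the rest, so in every graph
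\begin{equation}\label{eq:sum}
\textstyle\sum_j\Cov(\eta_i,\eta_j)\leq1+1/B.
\end{equation}
Finally, if $f$ and $g$ are indicator functions of $\eta_U$ and $\eta_V$, then
\begin{equation}\label{eq:leb}
\textstyle|\Cov(f,g)|\leq\sum_{i\in U,\,j\in V}\Cov(\eta_i,\eta_j).
\end{equation}
This bound of Lebowitz \cite{Leb} follows by applying FKG to the increasing functions $\sum_U\eta_i\pm f$ and $\sum_V\eta_j\pm g$.

\emph{Step 1: degrees are bounded.} Let $u$ have a large degree $\Delta$. It has a neighbor $z$ with $d_z\leq K_0N/\Delta$. At least $N/4$ vertices $v\neq z$ then have $d_v\leq2K_0$ and are nonadjacent to $z$. By \eqref{eq:sum}, one of them makes the right side of \eqref{eq:movecov} $O(1/N)$. Thus $x^{2K_0}/2-e^{-2B(\Delta-1)}\leq O(1/\Delta)$, which bounds $\Delta$.

In a graph that is not near-regular, moving an edge end from a vertex of maximum degree to one of minimum degree reduces the total distance of the degrees from $\{\lfloor K\rfloor,\lceil K\rceil\}$. It therefore suffices to bound the number of degrees outside this set. Suppose it tends to infinity along a sequence of optimal graphs. The degrees are bounded and average to $K$. So, along a subsequence, there is a fixed $d\geq0$ for which the numbers of \emph{light} vertices ($d_i\leq d$) and \emph{heavy} vertices ($d_i\geq d+2$) both tend to infinity.

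Below, ``nearly'' means up to $o(1)$ along this sequence. Call two vertices \emph{remote} if their closed neighborhoods are disjoint and have nearly independent states. By \eqref{eq:sum} and \eqref{eq:leb}, any set whose size tends to infinity contains a vertex remote from a given one. Near independence of two sets of bounded size survives reweighting by a function of either set that is bounded above and away from zero. In particular, it survives deleting edges inside either set.

\emph{Step 2: most neighborhoods decouple.} Fix $\epsilon>0$. We claim that only boundedly many edges $uz$ have $\Cov(\eta_u,\eta_z)\geq\epsilon$ in $G-uz$. This covariance is the determinant of the joint law, viewed as a $2\times2$ matrix. If the claim fails, compactness gives, along a subsequence, two such edges $uz$ and $u'z'$ with $u,u'$ remote and with the same limiting law $\nu$. Replacing them by $uz'$ and $u'z$ multiplies $Z$ by nearly
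\[
\frac{\tr\big((\nu H)^2\big)}{(\tr\nu H)^2}=1-\frac{2\det\nu\,\det H}{(\tr\nu H)^2}<1,
\]
which contradicts optimality.

Call $u$ \emph{tree-like} if this covariance is $o(1)$ for all edges $uz$ at $u$. By the claim, any set whose size tends to infinity contains a number of tree-like vertices that tends to infinity. For such a vertex, put $U=\Nb_u\setminus\{z\}$. In $G-uz$, the function $\E[\eta_u\mid\text{others}]-c\sum_U\eta_j$ is increasing for a constant $c>0$, so FKG gives
\begin{equation}\label{eq:nbr}
\textstyle c\sum_{j\in U}\Cov(\eta_j,\eta_z)\leq\Cov(\eta_u,\eta_z)=o(1).
\end{equation}
Hence $\eta_z$ is nearly independent of $\eta_U$. Deleting $u$ only reweights their law by a function of $\eta_U$. The neighbors of $u$ are therefore nearly mutually independent in $G-u$, and each neighbor $z$ has log-odds nearly
\[
L_{z\to u}\defeq\text{the log-odds of $z$ in $G-uz$}.
\]
By \eqref{eq:p}, these numbers lie in a fixed compact subset of $[0,\infty)$. If $u$ keeps only its edges to $V\subseteq\Nb_u$, its log-odds are
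\begin{equation}\label{eq:bp}
\textstyle\sum_{j\in V}T(L_{j\to u})+o(1).
\end{equation}

\emph{Step 3: move an edge to a light vertex.} Let $M=L_{u\to z}$ be the largest value over all directed edges. Choose a light, tree-like $v$ remote from $u$. By \eqref{eq:movecov}, $p_v\leq p_u+o(1)$ in $G-uz$. Together with \eqref{eq:bp} at $v$, this gives $M\leq dT(M)+o(1)$. Hence $M\leq L_d+o(1)$.

\emph{Step 4: slide an edge off a heavy vertex.} Now let $u$ be heavy and tree-like. Let $v\in\Nb_u$ minimize $\ell=L_{v\to u}$, and let $z$ be another neighbor. By \eqref{eq:nbr}, $\Cov(\eta_v,\eta_z)=o(1)$ in $G-uz$. So $vz$ is not an edge: otherwise, by FKG, the law $P$ of the pair would have cross ratio $P_{00}P_{11}/(P_{01}P_{10})\geq e^\beta$, with all entries bounded away from zero. Thus \eqref{eq:movecov} applies, and $p_v\leq p_u+o(1)$ in $G-uz$. In that graph, Step~2 gives
\[
\log\frac{\Prob(\eta_u=1,\eta_v=0)}{\Prob(\eta_u=0,\eta_v=1)}
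=\ell-\!\!\!\sum_{j\in\Nb_u\setminus\{v,z\}}\!\!\!T(L_{j\to u})+o(1).
\]
The left side is at least $-o(1)$, and the sum is at least $dT(\ell)$. Hence $\ell\geq L_d-o(1)$. Now \eqref{eq:bp} yields
\[
M\geq L_{u\to v}\geq(d+1)T(L_d)-o(1)=L_d+T(L_d)-o(1),
\]
which contradicts Step~3.
\end{IEEEproof}

\begin{corollary}\label{cor:approx}
Fix $\beta>0$. If $\theta\neq1/2$, then for all $N$ and $m$ some near-regular graph attains at least a fraction $c(\beta,\theta)>0$ of the optimal coordination probability. If $\theta=1/2$ and $m=O(N)$, some near-regular graph attains a fraction $e^{-o(N)}$.
\end{corollary}

\begin{IEEEproof}
Moving an edge changes $Z$ by a bounded factor, which gives the first claim. Changing $\theta$ by $\epsilon$ changes $\log Z$ by at most $2\beta\epsilon m$. For the second claim, apply the first at $\theta=1/2+\epsilon$, let $N\to\infty$, and then let $\epsilon\to0$.
\end{IEEEproof}

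\section{Exact Optimality of Regular Graphs}\label{sec:integer}

Fix $\beta>0$, $\theta\neq1/2$ and an integer $K\geq1$. We will find $\Lambda$ such that the best regular graphs have $Z\sim\Lambda^N$, while every irregular graph pays an additional constant factor.

\subsection{The best regular graphs}

Choose $\xi_0,\xi_1\in\mathbb R^2$ with $\langle\xi_r,\xi_t\rangle=H_{rt}$. Define
\[
f(e)\defeq\langle\xi_0,e\rangle^K+\langle\xi_1,e\rangle^K,\qquad\Lambda\defeq\max_{|e|=1}|f(e)|.
\]
For a maximizer $e$ and a unit vector $e'\perp e$, set
\[
\alpha_r=\langle\xi_r,e\rangle,\quad\gamma_r=\langle\xi_r,e'\rangle/\alpha_r,\quad q_r=\alpha_r^K/\Lambda,
\]
and $w_k=q_0\gamma_0^k+q_1\gamma_1^k$. In these coordinates,
\begin{equation}\label{eq:gauge}
H_{rt}=\alpha_r\alpha_t(1+\gamma_r\gamma_t).
\end{equation}

\begin{lemma}[cf.\ \cite{BBC,BRW}]\label{lem:circle}
The maximizer $e$ is unique up to sign. For suitable signs of $e$ and $e'$, we have $\alpha_0>\alpha_1>0$, $w_0=1$, $w_1=0$, all $w_k\geq0$, and $\rho\defeq(K-1)w_2<1$.
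\end{lemma}

\begin{IEEEproof}
The unit circle corresponds to the ellipse $y\alpha_0^2-2x\alpha_0\alpha_1+\alpha_1^2=y-x^2$. Replacing $\alpha$ by $(\max_r|\alpha_r|,\min_r|\alpha_r|)$ does not reduce $|f|$, and the new point lies strictly inside the ellipse unless it equals $\pm\alpha$. So a maximizer has $\alpha_0\geq\alpha_1\geq0$, up to sign.

The Lagrange condition is $\sum_r\alpha_r^{K-1}\xi_r=\Lambda e$. Pairing it with $\xi_t$ gives
\begin{equation}\label{eq:lagrange}
\textstyle\Lambda\alpha_t=\sum_rH_{tr}\alpha_r^{K-1}>0,
\end{equation}
and pairing it with $e'$ gives $w_1=0$. Put $L=(K-1)\log(\alpha_0/\alpha_1)$. Then \eqref{eq:lagrange} says that $\log(\alpha_0/\alpha_1)=T(L)>0$. Hence $L=L_{K-1}$, which determines $e$.

Orient $e'$ so that $\gamma_1\geq0$. From $w_1=0$ and $q_0>q_1$ we get $|\gamma_0|\leq\gamma_1$, so $w_k=q_1\gamma_1(\gamma_1^{k-1}-\gamma_0^{k-1})\geq0$ for $k\geq1$. Finally, by \eqref{eq:gauge} and \eqref{eq:lagrange},
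\begin{align*}
T'(L)&=\frac{ye^{-L}}{x+ye^{-L}}-\frac{xe^{-L}}{1+xe^{-L}}\\
&=q_1(1+\gamma_1^2)-q_1(1+\gamma_0\gamma_1)=w_2,
\end{align*}
and \eqref{eq:stable} gives $\rho<1$.
\end{IEEEproof}

\begin{lemma}\label{lem:upper}
As $N\to\infty$ with $NK$ even, there are simple $K$-regular graphs with $Z\leq(1+o(1))\Lambda^N$.
\end{lemma}

\begin{IEEEproof}
Give each vertex $K$ half-edges and pair them uniformly at random. For the resulting multigraph $G$, put $Y=Z(G)/\Lambda^N$. Substituting \eqref{eq:gauge} in \eqref{eq:Z} and expanding over edge sets $F$ gives
\begin{equation}\label{eq:loop}
Y=\sum_{F\subseteq G}\prod_iw_{\deg_F(i)}.
\end{equation}
Let $X_k$ count the $k$-cycles, and fix $\ell$. By Lemma~\ref{lem:cycles}, the cycles of length at most $\ell$ are disjoint with probability $1-o(1)$. All terms in \eqref{eq:loop} are nonnegative, so on this event
\begin{equation}\label{eq:short}
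\textstyle Y\geq\prod_{k\leq\ell}(1+w_2^k)^{X_k}.
\end{equation}
Under the Poisson limit of Lemma~\ref{lem:cycles}, the factors are independent and the $k$th has mean $e^{\rho^k/(2k)}$.

These cycles account for the whole mean of $Y$. To see this, let $\zeta$ be a standard Gaussian vector in $\mathbb R^2$. Wick's formula writes the mean of a product of centered jointly Gaussian variables as a sum over pairings of products of covariances. It gives $\E f(\zeta)^N=(2m-1)!!\,\E Z(G)$. Since $\E|\zeta|^{2m}=2^mm!$, polar coordinates yield
\[
\E Y=\frac{2^mm!}{(2m-1)!!}\int_0^{2\pi}\!\Big(\frac{f(e\cos\varphi+e'\sin\varphi)}{\Lambda}\Big)^{N}\frac{d\varphi}{2\pi}.
\]
The prefactor is asymptotic to $\sqrt{\pi m}$. The integrand has period $\pi$. Its base has modulus below $1$ on $(0,\pi)$ and equals $1-K(1-\rho)\varphi^2/2+O(\varphi^3)$ near $0$. By Laplace's method,
\[
\textstyle\E Y\to(1-\rho)^{-1/2}=\prod_{k\geq1}e^{\rho^k/(2k)}.
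\]

Fix $g\geq2$ and let $\mathcal A$ be the event $X_1=\dots=X_g=0$. On it $G$ is simple, and its probability tends to some $P_g>0$. Put $R_g=\prod_{k>g}e^{\rho^k/(2k)}$. Fatou's lemma and \eqref{eq:short}, followed by $\ell\to\infty$, give
\[
\liminf\E[Y\mathbf 1_{\mathcal A^c}]\geq(1-\rho)^{-1/2}-P_gR_g.
\]
Subtracting, $\limsup\E[Y\mid\mathcal A]\leq R_g$, and $R_g\to1$ as $g\to\infty$.
\end{IEEEproof}

\subsection{The price of one irregular vertex}

Let $S$ denote Shannon entropy. For a positive law $\pi$ on $\{0,1\}^2$ with marginals $q'$ and $q''$, define
\[
\psi(\pi)\defeq\sum_{r,t}\pi_{rt}\log\frac{H_{rt}\,q'_rq''_t}{\pi_{rt}}.
\]

\begin{lemma}[Bethe bound \cite{Ruozzi}]\label{lem:bethe}
Assign a positive law $q^i$ on $\{0,1\}$ to each vertex of $G$, and a positive coupling $\pi^{ij}$ of $q^i$ and $q^j$ to each edge. Then
\[
\textstyle\log Z(G)\geq\sum_iS(q^i)+\sum_{ij\in G}\psi(\pi^{ij}).
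\]
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:proofs}.
\end{IEEEproof}

\begin{theorem}\label{thm:integer}
For $\beta>0$ and $\theta\neq1/2$ there is $N_0=N_0(\beta,\theta)$ such that every optimal graph with $N\geq N_0$ and integer average degree $K$ is $K$-regular.
\end{theorem}

\begin{IEEEproof}
The case $K=0$ is trivial, and Theorem~\ref{thm:large} leaves finitely many other values, so fix $K\geq1$. The law $\pi_{rt}=q_rq_t(1+\gamma_r\gamma_t)$ couples $q$ with itself and satisfies $H_{rt}q_rq_t/\pi_{rt}=\alpha_r\alpha_t$. Hence
\[
\textstyle\psi(\pi)=2\sum_rq_r\log\alpha_r,\qquad S(q)=\log\Lambda-\frac K2\psi(\pi),
\]
and $NS(q)+m\psi(\pi)=N\log\Lambda$.

An irregular graph $G$ has a vertex $v$ of degree $d<K$. Apply Lemma~\ref{lem:bethe} with $q^\epsilon_r=q_r+(-1)^r\epsilon$ at $v$, with $\pi^\epsilon_{rt}=\pi_{rt}+(-1)^r\epsilon q_t$ on the edges at $v$, and with $q$ and $\pi$ elsewhere. This gives $\log Z(G)\geq N\log\Lambda+\Gamma_d(\epsilon)$, where
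\[
\Gamma_d(\epsilon)=S(q^\epsilon)-S(q)+d\big(\psi(\pi^\epsilon)-\psi(\pi)\big).
\]
Here $\Gamma_d(0)=0$ and $\Gamma_d'(0)=(d-K)\log(\alpha_0/\alpha_1)<0$. A small negative $\epsilon$ therefore gives $Z(G)\geq e^c\Lambda^N$, with $c>0$ independent of $G$ and $N$. By Lemma~\ref{lem:upper}, $G$ is not optimal when $N$ is large.
\end{IEEEproof}

\begin{remark}[Connected graphs]
Theorems~\ref{thm:large} and~\ref{thm:integer} also hold when only connected graphs compete. In the first move of Theorem~\ref{thm:large}, take an edge outside a spanning tree with both degrees at least $K/2-1$. In the second move there are at least two choices of $z$, so one avoids a fixed shortest path from $u$ to $v$. In Lemma~\ref{lem:upper}, the graph conditioned on $\mathcal A$ is connected with probability $1-o(1)$ if $K\geq3$. For $K=2$, the $N$-cycle has $Y=1+\rho^N$.
\end{remark}

\section{No Size Threshold Serves All Rationalities}\label{sec:counter}

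Define $\sigma_N^2=m/16+(1/4-\theta/2)^2\sum_id_i^2$. The hypotheses of \cite[Theorem~8]{WAV} are $\max_id_i=o(\sigma_N)$ and $\sum_id_i^2=O(\sigma_N^2)$. At $\theta=1/2$ they force $m=O(N)$, the range covered by Corollary~\ref{cor:approx}. For fixed $\theta\neq1/2$ they hold whenever all degrees are $N/2+O(1)$, as in the graphs below. When $\beta$ is of order $1/N$, triangles in such graphs can cost more than uneven degrees.

\begin{lemma}\label{lem:triangle}
Let $0<b\leq1/10$, $\beta=4b/n$ and $|1-2\theta|\leq b^2$. Let $G$ and $G_0$ have the same vertices and equally many edges, with all degrees in $[n-1,n+1]$. Suppose that they differ in $D$ pairs, that $G$ has $\tau$ triangles, and that $G_0$ has none. Then
\[
\log Z(G)-\log Z(G_0)=J^3\big(\tau+O(bnD)\big),
\]
with an absolute implied constant.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:proofs}.
\end{IEEEproof}

\begin{theorem}\label{thm:counter}
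There is an absolute constant $b>0$ with the following property. Let $n\geq4$, $N=2n+1$, $\beta=4b/n$ and $|1-2\theta|\leq b^2$. No near-regular graph is optimal if
\begin{enumerate}
\item $m=n^2+n-1$, or
\item $n$ is even and $m=n^2+n/2$, so that $K=n$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $G$ be near-regular with $\tau$ triangles. Among its vertices of maximum degree, let $v$ lie in the fewest triangles. Put $U=\Nb_v$ and $V=[N]\setminus U$, and let $m_U$ and $m_V$ count the edges inside these sets. Then $v$ lies in $m_U$ triangles. Let $G_0$ be the complete bipartite graph between $U$ and $V$, less a matching of $k=n(n+1)-m$ edges. It differs from $G$ in $D\leq2(m_U+m_V+k)$ pairs.

In case 1, $n-2$ vertices have degree $n+1$ and the rest have degree $n$. So $|U|=n+1$ and $m_U\leq3\tau/(n-2)$. The degrees sum to at least $n(n+1)$ on $U$ and to at most $n(n+1)$ on $V$, whence $m_V\leq m_U$. Also $m_U\geq1=k$, because $m<n(n+1)$.

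In case 2, $|U|=n$, $m_U\leq3\tau/N$ and $m_V=m_U+n/2$. Lemma~\ref{lem:mantel} gives $k=n/2=O(\tau/n)$.

In both cases $\tau>0$ and $D=O(\tau/n)$. By Lemma~\ref{lem:triangle}, $\log Z(G)-\log Z(G_0)=J^3\tau(1+O(b))$, which is positive for small $b$.
\end{IEEEproof}

\begin{remark}\label{rem:gauss}
Let $\tilde\Phi$ be the centered potential of a uniformly random profile. In \cite{WAV}, a central limit theorem for $\tilde\Phi/\sigma_N$ is used to replace $\log\E e^{\beta\tilde\Phi}$ by $\beta^2\sigma_N^2/2$. This evaluates a moment generating function at $\beta\sigma_N\to\infty$, where convergence in distribution gives no control. For $\theta\in[0,1]$ the true value is at most $3\beta m/4$, while the substitute is at least $\beta^2m/32$. For $\beta>24$ the error thus grows at least linearly in $m$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:end}

At fixed $\beta>0$ and $\theta\neq1/2$, the design rule of \cite{WAV} is exact for large networks whose average degree is an integer or is large. For all other edge budgets it is correct up to a bounded number of edges. For $\theta$ near $1/2$, the size threshold must depend on $\beta$.

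Two questions remain at fixed $\beta$. The first is whether one can take $C=0$ in Theorem~\ref{thm:bounded} for large $N$. The second is whether exact optimality holds at $\theta=1/2$. There the field vanishes, and even the variance $\sigma_N^2$ is the same for all graphs with $m$ edges.

\appendices

\section{Auxiliary Results}

\begin{lemma}[Correlation inequalities]\label{lem:classical}
Let $s\in\{-1,1\}^N$ have law proportional to $\exp(\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i)$, with all $J_{ij}\geq0$.
\begin{itemize}
\item FKG \cite{FKG}: for any real fields, two increasing functions of $s$ (equivalently, of $\eta$) have nonnegative covariance.
\item Griffiths \cite{Griffiths}: if all fields are nonnegative, then $\E s_i\geq0$.
\item GHS \cite{GHS}: if all fields are nonnegative, then $\partial^2\E s_i/\partial h_j\partial h_k\leq0$ for all $i,j,k$.
\end{itemize}
\end{lemma}

\begin{lemma}[Random pairings {\cite{Bollobas}, \cite[Ch.~9]{JLR}}]\label{lem:cycles}
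Fix $K$ and $\ell$, and pair $K$ half-edges per vertex uniformly at random. As $N\to\infty$, the cycle counts $X_1,\dots,X_\ell$ converge jointly in distribution to independent Poisson variables with means $(K-1)^k/(2k)$. With probability $1-o(1)$, these cycles are vertex-disjoint. For $K\geq3$, the graph conditioned on being simple is connected with probability $1-o(1)$.
\end{lemma}

\begin{lemma}[{\cite[Theorem~3]{CJK}}]\label{lem:mantel}
If $N$ is odd and $K>2\lfloor N/5\rfloor$, every $K$-regular graph on $N$ vertices has at least $N^2/300$ triangles.
\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:bethe}}

For an edge set $F$ on $[N]$, define
\[
\Psi(F)\defeq\min_{\lambda\in\mathbb R^N}\log\sum_\eta e^{\sum_i\lambda_i(\eta_i-q^i_1)}\prod_{ij\in F}H_{\eta_i\eta_j}.
\]
The objective is coercive and has a positive definite Hessian. Its minimizer is therefore unique, depends smoothly on the edge weights, and tilts the law so that the marginals are $q^i$. We have $\log Z(G)\geq\Psi(G)$ and $\Psi(\emptyset)=\sum_iS(q^i)$. It suffices to show that, for $ij\notin F$,
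\[
\Psi(F+ij)-\Psi(F)\geq\Psi(\{ij\})-\Psi(\emptyset)\geq\psi(\pi^{ij}).
\]
The second inequality is Jensen's inequality for the law $\pi^{ij}\otimes\bigotimes_{k\neq i,j}q^k$.

For the first, give the edge $ij$ the weight $(H_{rt})^u$, with $0\leq u\leq1$. Let $P$ be the tilted law of $(\eta_i,\eta_j)$. Since $\log H_{rt}=(r+t)\log x+\beta rt$ and $\lambda$ is stationary,
\[
d\Psi/du=(q^i_1+q^j_1)\log x+\beta P_{11}.
\]
By FKG for the model without this edge, the cross ratio of $P$ is at least $e^{\beta u}$, with equality if $F=\emptyset$. For fixed marginals, $P_{11}$ increases with the cross ratio. So $d\Psi/du$ is smallest when $F=\emptyset$, and integration over $u$ finishes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:triangle}}

Here $J=b/n$ and $B\leq b^2J$. Let $A_0$ and $A_1$ be the adjacency matrices of $G_0$ and $G$, and put $A=(1-u)A_0+uA_1$ for $0\leq u\leq1$. Consider \eqref{eq:ising} with couplings $JA_{ij}$ and degrees $d_i=\sum_jA_{ij}\in[n-1,n+1]$. At $u=0$ and $u=1$, its partition function $\tilde Z$ is the same multiple of $Z(G_0)$ and of $Z(G)$. We use the standard identity
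\[
\textstyle\E[s_i\mid\text{others}]=\tanh h_i,\qquad h_i\defeq Bd_i+J\sum_kA_{ik}s_k,
\]
where $|h_i|\leq4b$. Write $\bar s_i=\E s_i\geq0$ and $C_{ij}=\Cov(s_i,s_j)$.

First, $\bar s_i=\E h_i+O(b^3)\leq2b\max_k\bar s_k+O(b^3)$. Hence $\bar s_i=O(b^3)$ and $C_{ii}=1-O(b^6)$.

Next, both $h-\tanh h$ and $\tanh h-(1-16b^2)h$ increase on $[-4b,4b]$. For $i\neq j$, FKG therefore gives
\[
\textstyle C_{ij}=\Cov(\tanh h_i,s_j)=c_{ij}\,J\sum_kA_{ik}C_{kj},
\]
with $1-16b^2\leq c_{ij}\leq1$. Taking the maximum over $i\neq j$ shows that $C_{ij}\leq J/(1-2b)$. Substituting once gives $C_{ij}=JA_{ij}+O(bJ)$, and substituting again gives
\begin{equation}\label{eq:cov}
C_{ij}=JA_{ij}+J^2(A^2)_{ij}+O(b^2J).
\end{equation}

It follows that $\Var h_i=O(J^2(n+n^2J))=O(J)$, so $\bar s_i=\tanh(\E h_i)+O(J)$. Let $\omega=\max_i\bar s_i-\min_i\bar s_i$. Degrees differ by at most $2$, so $|\E h_i-\E h_j|\leq b\omega+O(J)$. Thus $\omega\leq b\omega+O(J)$, that is, $\omega=O(J)$. Consequently $J\bar s_i\bar s_j+B(\bar s_i+\bar s_j)$ is the same for all pairs, up to $O(b^2J^2)$.

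Finally,
\[
\frac{d\log\tilde Z}{du}=\sum_{i<j}(A_1-A_0)_{ij}\big[JC_{ij}+J\bar s_i\bar s_j+B(\bar s_i+\bar s_j)\big].
\]
The common value cancels, because the two graphs have equally many edges. By \eqref{eq:cov},
\[
\frac{d\log\tilde Z}{du}=\frac d{du}\Big(\frac{J^2}4\tr A^2+\frac{J^3}6\tr A^3\Big)+O(b^2J^2D).
\]
Integrate over $u$, and use $\tr A_0^2=\tr A_1^2$, $\tr A_0^3=0$, $\tr A_1^3=6\tau$ and $b^2J^2=bnJ^3$.\hfill$\blacksquare$

\end{document}
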